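\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hd}{\mathcal{H}_d}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ttau}{\tilde\tau}
\newcommand{\poly}{\mathrm{poly}}

\title{InfoNCE Loss Provably Learns Error-Correcting Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive learning with the InfoNCE loss is expected to spread representations uniformly. For representations on the hypercube $\{-1,1\}^d$, Parulekar et al.\ (2023) give such a guarantee for any number $\ell$ of negative samples, provided that the inverse temperature grows with $d$. We ask what is learned when the inverse temperature stays bounded. The answer is a family of error-correcting codes, selected by the batch size. We first prove a sharp threshold that does not depend on the temperature: the uniform distribution is the unique minimizer when $\ell\ge(1+o(1))2^{d-1}$, and is not even a local minimizer when $\ell\le(1-o(1))2^{d-1}$. Below the threshold, we determine all global minimizers in explicit windows of batch sizes. They first occupy half of the hypercube, as a parity check does, and later a quarter, an eighth, and so on. In the last window, for $d=2^r-1$, they are exactly the uniform distributions on perfect single-error-correcting codes. With $2^d$ balanced clusters, every optimal representation then merges the clusters in groups of $d+1$, although the function class can separate all of them.
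\end{abstract}

\section{Introduction}

The InfoNCE loss \citep{oord} pulls an image towards its augmentations and pushes it away from a batch of negative samples. With infinitely many negatives, the second force is known to favor the uniform distribution \citep{wang}. A finite batch is harder to understand, because the loss is then an interaction among $\ell+1$ points.

\citet{parulekar} approached finite batches by letting each coordinate of the representation be a binary classifier. Their main theorem states that, when a uniform and cluster-preserving representation is available, the minimizers are exactly the representations with these two properties. It allows any $\ell\ge1$, but requires an inverse temperature $\beta>c\log d$. At that temperature, a negative sample that differs from the anchor in a single bit already has vanishing weight. By comparison, cosine similarity at a fixed temperature corresponds to $\beta=\Theta(1/d)$. We ask what the loss selects when $\beta$ is bounded, so that the geometry of the hypercube matters.

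\medskip\noindent\textbf{Main Contributions.} We allow any $d^{-2}\le\beta\le\beta_0$, where $\beta_0$ is an arbitrary constant and $d$ is large. We minimize over all distributions on the hypercube. No code size, minimum distance or linear structure is imposed.

\medskip\noindent\textbf{(Large-Batch Setting)} Uniformity requires half as many negatives as there are vertices, and this many suffice (Theorem~\ref{thm:threshold}). The proof rests on a lemma that reduces the $(\ell+1)$-point interaction to a pairwise one at every global minimizer. The error in this reduction vanishes at the candidate solution, so we obtain exact minimizers.

\medskip\noindent\textbf{(Small-Batch Setting)} Below the threshold, the batch size determines a Fourier level $k$. The loss penalizes correlations among fewer bits and rewards correlations among about $k$ bits. We bound the resulting loss of entropy (Theorem~\ref{thm:bits}) and identify all minimizers in explicit windows of batch sizes (Theorems~\ref{thm:half} and~\ref{thm:codes}). Table~\ref{tab} shows the outcome for $m=2^d$ clusters. Its transitions occur at batch sizes between about $\sqrt m$ and $m$.

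\begin{table}[h]
\centering
\begin{tabular}{lllc}
\toprule
Number of negatives & Dimension & An optimal support & Clusters per used vertex\\
\midrule
$\ell>m/2$ & any & whole hypercube & $1$\\
$m^{2/3+\epsilon}<\ell<m/2$ & any & one parity check & $2$\\
$m^{2/3}/4<\ell<m^{2/3}/2$ & $3\mid d$ & two parity checks & $4$\\
$m^{4/7}/4<\ell<m^{4/7}/2$ & $7\mid d$ & three parity checks & $8$\\
$\sqrt{m/8}<\ell<\sqrt{m/2}$ & $d=2^r-1$ & Hamming code & $d+1$\\
\bottomrule
\end{tabular}
\caption{Global minimizers for $\beta=\Theta(1/d)$, fixed $\epsilon>0$ and large $d$. The last column holds for every minimizer. Batch sizes within a factor $1\pm O(1/d)$ of a power of two up to $m/2$ are excluded.}\label{tab}
\end{table}

\subsection{Related Work}

The closest work is that of \citet{parulekar}. We use their model and their reduction from representations to distributions, but none of their low-temperature results. On the sphere, \citet{wang} and more recently \citet{cai} study the limit of infinitely many negatives. \citet{awasthi} show that a regular simplex is optimal for any number of negatives when the latent classes are balanced and the dimension is large enough to hold one. In our setting the dimension is only logarithmic in the number of clusters. \citet{koromilas} characterize the optimum of a single batch of at most $d+1$ points, and list the minimizer of the expected finite-batch loss as unknown. \citet{ash} relate a good number of negatives to the number of classes through downstream error bounds. To our knowledge, neither a sharp batch-size threshold for uniformity nor the optimality of perfect codes for InfoNCE has appeared before.

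Our optimality certificates follow the linear programming method of \citet{delsarte}. \citet{ashikhmin} and \citet{cohn} show that Hamming codes minimize every completely monotonic pair potential \emph{among codes of the same size}. When the size is free, as it is here, the whole hypercube minimizes all such potentials. A code can win only because the effective potential of InfoNCE is not positive definite; see \citet{bilyk} for this principle for pair energies. We also borrow two ideas from the theory of orthogonal arrays. One is the bound of \citet{friedman} and \citet{bierbrauer}, whose equality case was linked to perfect colorings by \citet{potapov}. The other is the vanishing of third moments above level $2d/3$, which underlies the bounds of \citet{fdf} and \citet{khalyavin}.

\section{Problem Formulation}

\textbf{Images and clusters.} A finite set of natural images is partitioned into clusters. Each natural image $x$ has a finite set of augmentations, which belong to the cluster of $x$. A positive pair $(x,x^+)$ consists of a uniformly random natural image and a uniformly random augmentation of it.

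\textbf{Representations.} Given a class $\mathcal F$ of binary classifiers, a representation is a map $g\in\mathcal F^d$ into $\Hd=\{-1,1\}^d$. It is \emph{cluster-preserving} if it is constant on each cluster. We write $\mu_g$ for the law of $g(x)$ and $\U$ for the uniform distribution on $\Hd$.

\subsection{InfoNCE loss}

With independent natural images $x_1^-,\dots,x_\ell^-$ as negatives, the loss is
\[
\mathcal L(g)=\E\log\Big(1+\sum_{i=1}^\ell e^{\beta g(x)^\top(g(x_i^-)-g(x^+))}\Big).
\]
Let $q=e^{-2\beta}$ and let $h$ denote Hamming distance. For a distribution $\mu$ on $\Hd$, define
\[
F(\mu)=\E\log\Big(1+\sum_{i=1}^\ell q^{h(y,y_i)}\Big),\qquad y,y_1,\dots,y_\ell\ \text{i.i.d. from }\mu .
\]
Since $g(x)^\top g(x^+)\le d$, we have
\begin{equation}\label{eq:reduce}
\mathcal L(g)\ge F(\mu_g),\quad\text{with equality if and only if $g$ agrees on every positive pair.}
\end{equation}
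We therefore study $F$, and return to representations in Section~\ref{sec:down}. A \emph{minimizer} of $F$ is a global minimizer over all distributions on $\Hd$. One exists by compactness. The following assumption is in force throughout.

\begin{assumption}[Bounded Inverse Temperature]
A constant $\beta_0$ is fixed, $d^{-2}\le\beta\le\beta_0$, and $d$ is sufficiently large.
\end{assumption}

Implicit constants, including the lower bound on $d$, depend only on $\beta_0$ and, in Theorem~\ref{thm:half}, on $\zeta$. A quantity is \emph{negligible} if its absolute value is at most $e^{-\Omega(d)}$. The symbol $\xi$ denotes a nonnegative negligible quantity that may change from line to line.

\section{Perfect Sets and Critical Batch Sizes}

For a function on $\Hd$, $\E$ denotes its uniform average and $\|\cdot\|_2$ the corresponding norm. Let $\rho=2^d\mu$ be the density of $\mu$. Write $\rho=1+\sum_{j=1}^d\rho_j$, where $\rho_j$ is the part of the Fourier expansion of degree exactly $j$, called \emph{level} $j$. Put $W_j=\E\rho_j^2$. Let $P$ be the operator that averages over the $d$ neighbors of a vertex. It multiplies level $j$ by $1-2j/d$.

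\begin{definition}[Perfect Set]
A nonempty set $C\subsetneq\Hd$ is \emph{perfect of level $k$} if the uniform distribution on $C$ has density $1+\rho_k$. Its \emph{index} is $M=2^d/|C|$.
\end{definition}

These are the color classes of perfect $2$-colorings. On $C$ we have $0\le P\rho=1+(1-2k/d)(M-1)$. For $k>d/2$ this gives
\begin{equation}\label{eq:BF}
M\le\frac{2k}{2k-d}.
\end{equation}
We call $C$ \emph{tight} if equality holds, and \emph{balanced} if $M=2$. We use three examples.
\begin{itemize}
\item The parity-check code $\{y:y_1\cdots y_k=1\}$ is balanced of level $k$.
\item Let $2^r-1$ divide $d$. Take the linear code whose parity-check matrix has each nonzero vector of $\mathbb F_2^r$ as a column equally often. All its nonzero dual words have weight $k=2^{r-1}d/(2^r-1)$, so it is tight of level $k$ and index $2^r$.
\item The tight sets of level $(d+1)/2$ are the solutions of $\mathbf 1_C+dP\mathbf 1_C=1$. These are exactly the perfect single-error-correcting codes.
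\end{itemize}

To connect levels with batch sizes, set $\tau=\tanh\beta$, $\ttau=\tanh2\beta$ and $\theta=\tau/\ttau=(1+\tau^2)/2$. Define
\begin{equation}\label{eq:alpha}
\ell_j=2^{d-1}\theta^{d-j}=2^{j-1}(1+\tau^2)^{d-j},\qquad \alpha_j=\tau^j\Big(1-\frac{\ell_j}{\ell}\Big).
\end{equation}
As Lemma~\ref{lem:spectrum} makes precise, $\alpha_j$ is the price that the loss charges for weight at level $j$. Intuitively, the term $\tau^j$ comes from the mean of the sum inside the logarithm. The negative term comes from its variance, which a concave function rewards. Level $j$ is thus rewarded when $\ell<\ell_j$. The largest of these critical batch sizes is $\ell_d=2^{d-1}$, whatever the temperature.

\section{Results for the Large-Batch Setting}

The prices \eqref{eq:alpha} come from a local expansion, and the relevant ones are exponentially small. Our key lemma shows that they nevertheless control global minimizers. Given $k$, write $b_j=\tau^{\min(j,k)}$.

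\begin{lemma}\label{lem:key}
Let $d/2<k\le d$ and $\ell=\Omega(\ell_k)$, and let $\rho$ be the density of a minimizer of $F$. Make one of the following choices:
\begin{itemize}
\item[(i)] $M=1$, $I=\{1,\dots,d\}$, and $\sigma_j=0$ for all $j$;
\item[(ii)] $M$ is the index of a perfect set of level $k$, $I=\{1,\dots,d\}\setminus\{k\}$, and $\sigma_1,\dots,\sigma_d\in[-d,d]$ with $\sigma_k=1$.
\end{itemize}
Put $u=\sum_{j\ge1}\sigma_j\rho_j-(M-1)$ and $\gamma_j=\alpha_j-\sigma_j\alpha_k$. If $\tau^k\|u\|_\infty$ is negligible, then for some $a=\alpha_k\pm\xi\tau^k$,
\begin{equation}\label{eq:key}
0\ \ge\ a\,\E[\rho u]-O(\tau^{2k})\,\E[\rho u^2]+\sum_{j\in I}\big(\min\{\gamma_j,\gamma_j/6\}-\xi b_j\big)W_j .
\end{equation}
\end{lemma}

\begin{proof}[Proof sketch]
The loss at an anchor $y$ is a concave function of the law of the distance from $y$ to a negative. We linearize it at the law seen in the candidate solution. The linear part produces the prices $\alpha_j$, but the remainder has the unfavorable sign and is of the same order at low levels.

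Let $v$ be $\rho$ smoothed by the normalized kernel $q^h$. First-order optimality gives $v\le3$ on the support of $\rho$. Using this, we bound the main part of the remainder by roughly $\frac34(v-1)^2/v$. A Schur test then bounds the weight $\rho/v$ by a Fourier multiplier that does not depend on $\rho$. As a result, the remainder consumes at most $5/6$ of the price at low levels and a negligible amount at the others. Appendix~\ref{app:key} has the full proof.
\end{proof}

\begin{theorem}\label{thm:threshold}
If $\ell\ge(1+1/d)2^{d-1}$, then $\U$ is the unique minimizer of $F$. If $1\le\ell\le(1-1/d)2^{d-1}$, then $\U$ is not a local minimizer, and the uniform distribution on some parity-check code has strictly smaller loss.
\end{theorem}

The first claim follows from choice (i), since every price is then positive. For the second we exhibit a level with a negative price. Very small batches need a separate argument, because \eqref{eq:alpha} is no longer accurate for them. See Appendix~\ref{app:threshold}.

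\section{Results for the Small-Batch Setting}\label{sec:small}

We begin with a bound that needs no arithmetic condition on $d$ or $\ell$.

\begin{theorem}\label{thm:bits}
Suppose $\ell_{k-1}\le\ell<\ell_k$, where $d/2+\log^2d\le k\le d$. Every minimizer $\mu$ of $F$ satisfies $W_j\le O(d)\tau^{k-j}$ for $1\le j\le k-2$, and
\[
2^d\sum_y\mu(y)^2\le(1+o(1))\frac{2k}{2k-d}.
\]
\end{theorem}

Thus correlations of order well below $k$ are suppressed, and at most $\log_2\frac{2k}{2k-d}+o(1)$ bits of collision entropy are lost. The next theorem shows that exactly one bit is lost over an exponentially wide range of batch sizes. Let $H$ be the binary entropy function, and put
\[
B_k=\ell_k\,\frac{1-\ttau}{1-\tau}\quad(k<d),\qquad B_d=2^{d-1}.
\]

\begin{theorem}\label{thm:half}
Fix $\zeta\in(0,1/3)$ with $H(\min\{2\zeta,1/2\})<(1-3\zeta)\log_2\coth\beta_0$. Suppose $(1-\zeta)d\le k\le d$ and
\[
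(1+1/d)B_{k-1}\le\ell\le(1-1/d)B_k .
\]
Then the minimizers of $F$ are exactly the uniform distributions on balanced perfect sets of level $k$.
\end{theorem}

For any $\beta_0$, all sufficiently small $\zeta$ are allowed. When $\beta=o(1)$ we may take $\beta_0$ as small as we like, so every $\zeta<1/3$ is allowed.

From level $2d/3$ downwards, sparser codes appear. For $(d-1)/2\le k<d$ put
\[
L_k=\ell_k\,\frac{1+(k-d/2)(1-\ttau)}{1+(k-d/2)(1-\tau)},\qquad\text{and let } L_d=2^{d-1}.
\]

\begin{theorem}\label{thm:codes}
Let $d/2<k\le d$. Then $L_k/L_{k-1}\ge1+\Omega(1)$. If a tight perfect set of level $k$ exists and
\[
(1+1/d)L_{k-1}\le\ell\le(1-1/d)L_k ,
\]
then the minimizers of $F$ are exactly the uniform distributions on tight perfect sets of level $k$. In particular, for $d=2^r-1$ and $k=(d+1)/2$, they are exactly the uniform distributions on perfect single-error-correcting codes.
\end{theorem}

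This also shows that the entropy bound in Theorem~\ref{thm:bits} is attained. When $\beta=\Theta(1/d)$, both $B_k$ and $L_k$ equal $(1\pm O(1/d))2^{k-1}$, which gives the ranges in Table~\ref{tab}.

\begin{proof}[Proof sketch of Theorems~\ref{thm:half} and~\ref{thm:codes}]
For tight sets, take $\sigma_j=(2j-d)/(2k-d)$ in Lemma~\ref{lem:key}. Then $u$ is a negative multiple of $P\rho$. The stated window makes the line $j\mapsto\sigma_j\alpha_k$ touch the prices at $k$ and stay strictly below them elsewhere. So \eqref{eq:key} forces all nonconstant weight onto level $k$, and forbids adjacent points in the support. For balanced sets, take $\sigma$ to be the indicator of the top levels. An identity for $\E[\rho u^2]$ then takes the place of the inequality $P\rho\ge0$. Details are in Appendix~\ref{app:small}.
\end{proof}

\subsection{Downstream Guarantees}\label{sec:down}

Consider a setting that is as favorable as possible for learning all clusters.

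\begin{assumption}[Intertwined and Expressive]\label{ass:data}
There are $2^d$ clusters, with equally many natural images. The class $\mathcal F$ contains every classifier that is constant on each cluster. Any $f\in\mathcal F$ that splits a cluster also splits a positive pair in that cluster.
\end{assumption}

This implies the intertwining and realizability assumptions of \citet{parulekar}. A downstream task is a binary labeling of the clusters, a head is any function on $\Hd$, and error is measured on natural images.

\begin{corollary}\label{cor:down}
Under Assumption~\ref{ass:data}, let $g$ minimize $\mathcal L$ over $\mathcal F^d$.
\begin{itemize}
\item[(a)] If $\ell\ge(1+1/d)2^{d-1}$, then $g$ is a bijection from clusters to vertices, and every task has a head with zero error.
\item[(b)] If $\ell\le(1-1/d)2^{d-1}$, then $g$ splits a cluster or merges two clusters.
\item[(c)] Suppose $\ell$ lies in a window of Theorem~\ref{thm:half} and $r=1$, or in the window of Theorem~\ref{thm:codes} with $(2^r-1)\mid d$ and $k=2^{r-1}d/(2^r-1)$. Then $g$ is cluster-preserving and sends exactly $2^r$ clusters to each vertex it uses. On some task, every head has error at least $1/2$.
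\end{itemize}
\end{corollary}

\section{Conclusion}

At bounded inverse temperature, the batch size decides how much of the hypercube InfoNCE uses. It uses every vertex once the batch exceeds half their number. In the smaller windows that we solve, it gives up some of its bits to form a code.

Our classification is not complete. Between the windows of Theorem~\ref{thm:codes} and below the range of Theorem~\ref{thm:half}, we have only bounds. Below level $d/2$, we show only that the minimizers are not uniform. Also, the loss gaps between these codes and $\U$ are exponentially small in $d$, so our results concern exact minimizers and do not predict what gradient methods find.

\begin{thebibliography}{99}\small
\bibitem[Ash et~al.(2021)]{ash} J.~Ash, S.~Goel, A.~Krishnamurthy, and D.~Misra. Investigating the role of negatives in contrastive representation learning. arXiv:2106.09943, 2021.
\bibitem[Ashikhmin and Barg(1999)]{ashikhmin} A.~Ashikhmin and A.~Barg. Binomial moments of the distance distribution: bounds and applications. \emph{IEEE Trans. Inform. Theory}, 45, 1999.
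\bibitem[Awasthi et~al.(2022)]{awasthi} P.~Awasthi, N.~Dikkala, and P.~Kamath. Do more negative samples necessarily hurt in contrastive learning? \emph{ICML}, 2022.
\bibitem[Bierbrauer(1995)]{bierbrauer} J.~Bierbrauer. Bounds on orthogonal arrays and resilient functions. \emph{J. Combin. Des.}, 3, 1995.
\bibitem[Bilyk et~al.(2021)]{bilyk} D.~Bilyk, R.~Matzke, and O.~Vlasiuk. Positive definiteness and the Stolarsky invariance principle. arXiv:2110.04138, 2021.
\bibitem[Cai et~al.(2026)]{cai} Y.~Cai, Z.~Zhang, Y.~Liu, and J.~Q. Shi. The geometric mechanics of contrastive representation learning. arXiv:2601.19597, 2026.
\bibitem[Cohn and Zhao(2014)]{cohn} H.~Cohn and Y.~Zhao. Energy-minimizing error-correcting codes. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
\bibitem[Delsarte(1973)]{delsarte} P.~Delsarte. An algebraic approach to the association schemes of coding theory. \emph{Philips Res. Rep. Suppl.}, 10, 1973.
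\bibitem[Fon-Der-Flaass(2007)]{fdf} D.~Fon-Der-Flaass. A bound on correlation immunity. \emph{Sib. Electron. Math. Rep.}, 4, 2007.
\bibitem[Friedman(1992)]{friedman} J.~Friedman. On the bit extraction problem. \emph{FOCS}, 1992.
\bibitem[Khalyavin(2010)]{khalyavin} A.~Khalyavin. Estimates of the capacity of orthogonal arrays of large strength. \emph{Moscow Univ. Math. Bull.}, 65, 2010.
\bibitem[Koromilas et~al.(2024)]{koromilas} P.~Koromilas, G.~Bouritsas, T.~Giannakopoulos, M.~Nicolaou, and Y.~Panagakis. Bridging mini-batch and asymptotic analysis in contrastive learning. \emph{ICML}, 2024.
\bibitem[Oord et~al.(2018)]{oord} A.~van den Oord, Y.~Li, and O.~Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
\bibitem[Parulekar et~al.(2023)]{parulekar} A.~Parulekar, L.~Collins, K.~Shanmugam, A.~Mokhtari, and S.~Shakkottai. InfoNCE loss provably learns cluster-preserving representations. arXiv:2302.07920, 2023.
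\bibitem[Potapov(2012)]{potapov} V.~Potapov. On perfect 2-colorings of the $q$-ary $n$-cube. \emph{Discrete Math.}, 312, 2012.
\bibitem[Wang and Isola(2020)]{wang} T.~Wang and P.~Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. \emph{ICML}, 2020.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

We repeatedly use that $q=\Omega(1)$, $\tau=\Omega(d^{-2})$, $\theta\ge1/2$, and $\tau,\ttau,\theta\le1-\Omega(1)$.

\subsection{Linearization}

Let $\nu_y$ be the law of $h(y,y')$ for $y'\sim\mu$. For any $G:\{0,\dots,d\}\to\mathbb R$,
\[
\langle G,\nu_y\rangle=\hat G(0)+\sum_{j\ge1}\hat G(j)\rho_j(y),\qquad \hat G(j):=\E_z[G(h(\mathbf 1,z))\,z_1\cdots z_j].
\]
Clearly $|\hat G(j)|\le\max|G|$. For $K(h)=q^h$ and $m\ge1$, we have $\widehat{K^m}(j)=\kappa_m\tanh^j(m\beta)$, where $\kappa_m=((1+q^m)/2)^d$.

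For a law $\nu$ on $\{0,\dots,d\}$, define
\[
\Phi(\nu)=\E_{h_i\sim\nu}\log\Big(1+\sum_{i\le\ell}q^{h_i}\Big)=\int_0^\infty e^{-t}\big(1-\langle e^{-tK},\nu\rangle^\ell\big)\frac{dt}t .
\]
Then $F(\mu)=\E_y[\rho(y)\Phi(\nu_y)]$.

Let $\mu^*$ be $\U$ in case (i), and uniform on the given perfect set in case (ii). Every point in its support sees the same distance law $\nu^*$, which satisfies
\begin{equation}\label{eq:ref}
\langle G,\nu^*\rangle=\hat G(0)+(M-1)\hat G(k).
\end{equation}
In particular $F(\mu^*)=\Phi(\nu^*)$, and this value is the same for all perfect sets of a given level and index. By \eqref{eq:BF}, $M\le2d$.

Let $S^*$ be a sum of $\ell-1$ independent terms $q^{h}$ with $h\sim\nu^*$. Define
\[
V(h)=\ell\,\E\log\Big(1+\frac{q^h}{1+S^*}\Big),\qquad a_j=\hat V(j).
\]
Up to an additive constant, $V$ is the gradient of $\Phi$ at $\nu^*$. With $\delta=\nu-\nu^*$, Taylor's theorem gives
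\begin{equation}\label{eq:taylor}
\Phi(\nu)=\Phi(\nu^*)+\langle V,\delta\rangle-R(\nu),\qquad
R(\nu)=\binom\ell2\int_0^\infty\E\big[e^{-t(1+S)}\big]\langle e^{-tK},\delta\rangle^2\frac{dt}t\ \ge0 .
\end{equation}
Here $S$ is a sum of $\ell-2$ independent terms $q^h$, with $h$ drawn from some law on the segment $[\nu^*,\nu]$. Formula \eqref{eq:taylor} holds for every $\ell$, with $R=0$ when $\ell=1$.

\subsection{The linear term}

For the rest of Appendix~\ref{app:key}, assume the hypotheses of Lemma~\ref{lem:key}. Put
\[
N=\ell\kappa_1,\qquad Z=(1+q)^d,\qquad t_m(j)=\ell N^{-m}\widehat{K^m}(j),\qquad e_j=b_j\,\theta^{\max(k-j,0)}.
\]
Note that $\tau^k\le e_j\le b_j$. Since $\kappa_2/\kappa_1^2=(2\theta)^d$,
\begin{equation}\label{eq:t12}
t_1(j)=\tau^j,\qquad t_2(j)=2\tau^j\ell_j/\ell .
\end{equation}

\begin{lemma}\label{lem:scales}
\begin{itemize}
\item[(a)] $N\ge e^{\Omega(d)}$ and $\ell N^{-d-1}\le e^{-\Omega(d^2)}\tau^k$.
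\item[(b)] $t_m(j)\le O(1)\,\xi^{m-2}e_j$ for all $m\ge2$ and all $j$.
\item[(c)] For some constant $\epsilon_0>0$, $Z\tau^j$ is negligible whenever $j\ge(1/2-\epsilon_0)d$.
\item[(d)] $e_j^2\min\{\tau^{-j},Z\}\le\xi b_j$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D_m=2^d\widehat{K^m}(k)=(1-q^{2m})^{d-k}(1-q^m)^{2k-d}$, so that $t_{m+1}(k)/t_m(k)=D_{m+1}/(ND_m)$. By \eqref{eq:t12}, this ratio is $O(1)$ for $m=1$. Since $D_2/D_1\ge(1+q^2)^k$, we get $N\ge e^{\Omega(d)}$. The rest of (a) follows from $\ell\le2^dN$ and $\tau^k\ge e^{-O(d\log d)}$.

For $0<x<1$, the sequence $1-x^m$ is log-concave. Hence $D_{m+1}/D_m$ is nonincreasing. Moreover, $D_3D_1/D_2^2$ is a product of $k$ factors of the form $1-x/(1+x)^2$ with $x\in\{q,q^2\}$, so it is negligible. Therefore $t_m(k)\le O(1)\xi^{m-2}\tau^k$ for $m\ge2$. Now (b) follows from $t_m(j)=t_m(k)\tanh^{j-k}(m\beta)$ and $\ttau\le\tanh(m\beta)\le1$.

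For (c), we have $Z\tau^j\le[(1-q^2)^{1/2-\epsilon_0}(1+q)^{2\epsilon_0}]^d$, which is negligible for small $\epsilon_0$. Part (d) for $j\ge k$ follows from (c). For $j<k$, the left side divided by $b_j$ equals $\theta^{2(k-j)}\min\{1,Z\tau^j\}$. Either (c) applies or $k-j\ge\epsilon_0d$, so this is negligible.
\end{proof}

We also need negative moments. If $S$ is a sum of independent $[0,1]$-valued variables with $N/2\le\E S\le2N$, then
\begin{equation}\label{eq:neg}
\E(1+S)^{-m}=(1\pm\xi)(\E S)^{-m}\qquad(1\le m\le2d+2).
\end{equation}
Indeed, by the Chernoff bound, $S=(1\pm N^{-1/4})\E S$ except with probability $2e^{-\sqrt N/6}$. This probability is at most $\xi(2N)^{-2d-2}$ because $N\ge e^{\Omega(d)}$.

\begin{lemma}\label{lem:spectrum}
For $0\le j\le d$, we have $a_j=\alpha_j\pm\xi b_j$.
\end{lemma}

\begin{proof}
By \eqref{eq:ref}, $\E S^*=(1\pm\xi)N$. Expand the logarithm in $V$ to order $d$ and use \eqref{eq:neg}:
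\[
a_j=\sum_{m=1}^d\frac{(-1)^{m+1}}m(1\pm\xi)\,t_m(j)+O(\ell N^{-d-1}).
\]
By \eqref{eq:t12}, $t_1(j)-t_2(j)/2=\alpha_j$. Lemma~\ref{lem:scales}(a,b) bounds everything else.
\end{proof}

\subsection{The remainder}

Let $T$ be the matrix with entries $q^{h(y,z)}/Z$, which multiplies level $j$ by $\tau^j$. Put $v=T\rho>0$. Then $\ell\langle K,\nu_y\rangle=Nv(y)$ and $\rho\le Zv$.

\begin{lemma}\label{lem:density}
We have $\Phi(\nu_y)\ge\log(Nv(y))$ for all $y$. On the support of a minimizer, $v\le3$. Consequently $\rho\le3Z$ everywhere.
\end{lemma}

\begin{proof}
Fix an anchor $y$. Let $K_i=q^{h(y,y_i)}$ for independent $y_i\sim\mu$, and put $S=\sum_{i\le\ell}K_i$ and $S'=S-K_\ell$. Since $1+S'\ge S$, exchangeability gives
\begin{equation}\label{eq:exch}
Nv(y)\,\E\frac1{1+S'}=\ell\,\E\frac{K_\ell}{1+S'}\le\ell\,\E\frac{K_\ell}S=1 .
\end{equation}
By Jensen's inequality, $\Phi(\nu_y)\ge-\log\E(1+S')^{-1}\ge\log(Nv(y))$.

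Up to a constant independent of $z$, the partial derivative of the polynomial $F$ in $\mu(z)$ is $\Phi(\nu_z)+\Psi(z)$, where
\[
\Psi(z)=\ell\,\E\log\Big(1+\frac{q^{h(y,z)}}{1+S'}\Big)\ge0
\]
and the anchor $y$ is now drawn from $\mu$. At a minimizer this derivative is constant on the support, so there it equals its $\mu$-average. By \eqref{eq:exch}, the $\mu$-average of $\Psi$ is at most $1$. Hence, on the support,
\[
\log(Nv(z))\le\Phi(\nu_z)\le F(\mu)+1\le F(\U)+1\le\log(1+N)+1 .
\]
Thus $v(z)\le e(1+1/N)\le3$.
\end{proof}

\begin{lemma}\label{lem:schur}
For every function $f$ on $\Hd$ with levels $f_j$,
\[
\E\Big[\frac{\rho f^2}v\Big]\le\sum_j\min\Big\{\frac{10}9\tau^{-j},\,10Z\Big\}\,\E f_j^2 .
\]
\end{lemma}

\begin{proof}
The matrix $B=0.9\,T+0.1\,Z^{-1}\mathrm{Id}$ is positive definite, has nonnegative entries, and satisfies $B\rho\le v$. Let $\Lambda=\mathrm{diag}(\rho/v)$. On the support of $\rho$, the nonnegative matrix $\Lambda^{1/2}B\Lambda^{1/2}$ sends the positive vector $\sqrt{\rho v}$ to $\sqrt{\rho/v}\,B\rho\le\sqrt{\rho v}$. Its spectral radius is therefore at most $1$. The matrix $B^{1/2}\Lambda B^{1/2}$ has the same eigenvalues, so $\Lambda\preceq B^{-1}$. Finally, $B$ multiplies level $j$ by $0.9\tau^j+0.1/Z$.
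\end{proof}

Put $\delta_y=\nu_y-\nu^*$. By \eqref{eq:ref} and the definition of $u$, every $G$ satisfies
\begin{equation}\label{eq:decomp}
\langle G,\delta_y\rangle=\hat G(k)u(y)+\sum_{j\in I}\big(\hat G(j)-\sigma_j\hat G(k)\big)\rho_j(y).
\end{equation}
Let $X=\sum_{j\in I}\tau^j\rho_j$. Call a function \emph{minor} if it has the form $\sum_{j\in I}c_j\rho_j$ with $|c_j|\le O(d)e_j$.

\begin{lemma}\label{lem:rem}
There are $O(d)$ minor functions $Y_i$ such that, on the support of $\rho$,
\[
R(\nu_y)\le\frac1v\Big(\frac34X^2+O(d)\sum_iY_i^2\Big)+O(\tau^{2k})u^2 .
\]
\end{lemma}

\begin{proof}
Let $w_m(y)=\ell N^{-m}\langle K^m,\delta_y\rangle$. By \eqref{eq:ref} and \eqref{eq:decomp},
\begin{equation}\label{eq:w1}
w_1=v-1-(M-1)\tau^k=X+Y_1+\tau^ku,
\end{equation}
where $Y_1=-\tau^k\sum_{j\in I}\sigma_j\rho_j$ is minor.

\textbf{Case 1:} $|v-1|\le0.1$. Since $\delta_y$ has total mass zero,
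\[
|\langle e^{-tK},\delta_y\rangle|\le\sum_{m=1}^d\frac{t^m}{m!}|\langle K^m,\delta_y\rangle|+\frac{t^{d+1}}{(d+1)!}\sum_{h=0}^d|\delta_y(h)| .
\]
The sum $S$ in \eqref{eq:taylor} has mean between $(0.9-\xi)N$ and $2N$. So \eqref{eq:neg} gives, for $m\le d+1$,
\[
\int_0^\infty\E\big[e^{-t(1+S)}\big]\frac{t^{2m-1}}{(m!)^2}\,dt=\frac{(2m-1)!}{(m!)^2}\,\E(1+S)^{-2m}\le4^{m-1}\Big(\frac{1.12}N\Big)^{2m}.
\]
Minkowski's inequality in \eqref{eq:taylor} now yields
\[
\sqrt{2R}\le1.12|w_1|+\sum_{m=2}^d3^m|w_m|+3^{d+1}\ell N^{-d-1}\sum_{h=0}^d|\delta_y(h)| .
\]
Apply \eqref{eq:decomp} to each $K^m$ and to the indicator of each $h$. By Lemma~\ref{lem:scales}(a,b), each term after the first is the absolute value of a minor function plus a multiple of $u$. The absolute values of these multiples sum to $O(\tau^k)$. Together with \eqref{eq:w1}, this gives
\[
\sqrt{2R}\le1.12|X|+O(1)\sum_i|Y_i|+O(\tau^k)|u|.
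\]
The claim follows by squaring, since $v\le1.1$ and $1.1\cdot1.12^2/2<3/4$.

\textbf{Case 2:} $|v-1|>0.1$. By Lemma~\ref{lem:density}, $v\le3$ and $\Phi(\nu_y)\ge\log(Nv)$. Jensen's inequality gives $\Phi(\nu^*)\le\log N+\xi$. From $\log(1+x)\le x$ and \eqref{eq:neg} we get $\langle V,\nu_y\rangle\le v+\xi$. From Lemma~\ref{lem:spectrum} we get $\langle V,\nu^*\rangle=a_0+(M-1)a_k=1\pm\xi$. Therefore $R\le v-1-\log v+\xi$. The function
\[
\frac{v(v-1-\log v)}{(v-1)^2}=\int_0^1\frac{sv}{1-s+sv}\,ds
\]
increases with $v$ and is below $0.68$ at $v=3$. Since $\tau^k\|u\|_\infty$ is negligible and $|v-1|>0.1$, \eqref{eq:w1} gives $|v-1|\le(1+\xi)|X+Y_1|$. Hence $R\le0.69(X+Y_1)^2/v$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Since $\mu$ is a minimizer, \eqref{eq:taylor} and \eqref{eq:decomp} give
\[
0\ge F(\mu)-F(\mu^*)=a_k\E[\rho u]+\sum_{j\in I}(a_j-\sigma_ja_k)W_j-\E[\rho R].
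\]
By Lemma~\ref{lem:spectrum}, $a_j-\sigma_ja_k=\gamma_j\pm\xi b_j$. By Lemmas~\ref{lem:rem}, \ref{lem:schur} and~\ref{lem:scales}(d),
\[
\E[\rho R]\le\sum_{j\in I}\Big(\tau^j\min\Big\{\frac56,\,8Z\tau^j\Big\}+\xi b_j\Big)W_j+O(\tau^{2k})\E[\rho u^2].
\]
If $j\ge(1/2-\epsilon_0)d$, the coefficient of $W_j$ in this bound is at most $\xi b_j$, by Lemma~\ref{lem:scales}(c). Otherwise $k-j\ge\epsilon_0d$, so $\gamma_j=(1\pm\xi)\tau^j$, and the coefficient is at most $\frac56\gamma_j+\xi b_j$. This proves \eqref{eq:key} with $a=a_k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

Let $\ell\ge(1+1/d)2^{d-1}$, and apply Lemma~\ref{lem:key}(i) with $k=d$. Here $u=0$ and $\gamma_j=\alpha_j\ge b_j/(d+1)$. So \eqref{eq:key} forces every $W_j$ to vanish, and the minimizer is $\U$.

Now let $\ell\le(1-1/d)2^{d-1}$, and take $\mu^*=\U$ in \eqref{eq:taylor}. For $0<s\le1$, the density $1+sy_1\cdots y_j$ has loss at most $F(\U)+s^2a_j$. It therefore suffices to find $j\ge1$ with $a_j<0$. If $\ell\ge2^d/5$, Lemma~\ref{lem:spectrum} with $k=d$ gives $a_d<0$.

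For the remaining range, suppose that there is a sequence of triples $(d,\beta,\ell)$ with $d\to\infty$, $\ell<2^d/5$, and $a_j\ge0$ for all $j\ge1$. Since $a_0>0$, the matrix $V(h(y,z))$ is positive semidefinite. Test it on the parity function of the subcube obtained by flipping $i$ disjoint blocks of $w$ coordinates. With $c=1+S^*$, this gives
\begin{equation}\label{eq:psd}
\E\,\Delta_i(q^w,c)\ge0\qquad\text{whenever } iw\le d,
\end{equation}
where
\[
\Delta_i(x,c)=\sum_{h=0}^i(-1)^h\binom ih\log\Big(1+\frac{x^h}c\Big)=\sum_{m\ge1}\frac{(-1)^{m+1}(1-x^m)^i}{m\,c^m}.
\]
Let $\varphi(t)=\log(1+e^t)$. As an $i$-th finite difference, $\Delta_i(q,c)$ equals $(2\beta)^i$ times an average of $\varphi^{(i)}$ over $[-\log c-2\beta i,-\log c]$. Since $|\varphi'|\le1$ on the strip $|\mathrm{Im}\,t|\le1$, Cauchy's estimate gives $|\varphi^{(i)}|\le i!$ on $\mathbb R$. Pass to a subsequence on which $\beta\to\beta_*$ and $\bar c:=\E c\to c_*\in[1,\infty]$.

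\textbf{Case 1:} $c_*=\infty$. Let $i$ be the least integer with $(1+q)^i\ge4\bar c$. Then $i\to\infty$, $i=O(\log\bar c)$ and $(1+q)^i\le8\bar c$. Also $i\le d$, because $\bar c\le1+(1+q)^d/5$.

Suppose $|c/\bar c-1|\le1/2$. In the series for $\Delta_i(q,c)$, the second term is at least $4/3$ times the first in absolute value. Each later ratio of consecutive terms is at most
\[
\frac1c\Big(\frac{1-q^3}{1-q^2}\Big)^i\le16(1-q/4)^i=o(1).
\]
Hence $\Delta_i(q,c)\le-(1-q)^i/(6\bar c)$. The complementary event has probability $e^{-\Omega(\bar c)}$ by the Chernoff bound. On it, $|\Delta_i(q,c)|\le(2\beta)^ii!\le(1-q)^ie^{o(\bar c)}$, since $\beta=O(1-q)$. This contradicts \eqref{eq:psd}.

\textbf{Case 2:} $c_*<\infty$. We have
\[
\mathrm{Var}(c)/\bar c\le\kappa_2/\kappa_1-\kappa_1\le\min\{(1-q\tau)^d,\ (1+\tau^2)^d-1\}\to0,
\]
using the first bound when $\tau\ge d^{-3/4}$ and the second otherwise. So $c\to c_*$ in probability.

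If $\beta_*=0$, take $w=1$ in \eqref{eq:psd} and divide by $(2\beta)^i$. In the limit, $\varphi^{(i)}(-\log c_*)\ge0$ for all $i\ge1$. The Taylor series of $\varphi$ at $-\log c_*$ has finite radius of convergence, because $\varphi'$ has complex poles. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at the right endpoint of its interval of convergence. But $\varphi$ is analytic on all of $\mathbb R$, a contradiction.

If $\beta_*>0$, then \eqref{eq:psd} gives $\Delta_i(x,c_*)\ge0$ for all $i$ and all $x=e^{-2\beta_*w}$. Let $w\to\infty$ with $i=\lceil x^{-3/2}\rceil$. Then $(1-x)^i\to0$ and $\sum_{m\ge2}(1-(1-x^m)^i)\le ix^2/(1-x)\to0$. Hence $\Delta_i(x,c_*)\to\log(1+1/c_*)-1/c_*<0$, again a contradiction. \qed

\section{Proofs for Section~\ref{sec:small}}\label{app:small}

\subsection{Proof of Theorem~\ref{thm:bits}}

Let $W=\sum_{j\ge1}W_j$, so that $2^d\sum_y\mu(y)^2=1+W$. We have $\alpha_j\ge(1-\theta)\tau^j$ for $j\le k-2$. For $j\ge k-1$ we have $\alpha_j\ge-2\tau^k$ and $b_j\le O(d^2)\tau^k$. Lemma~\ref{lem:key}(i) therefore gives
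\begin{equation}\label{eq:low}
\sum_{j=1}^{k-2}\tau^jW_j\le O(\tau^k)W .
\end{equation}
So for some $i=O(\log d)$, the levels $1,\dots,k-i$ carry weight at most $W/d^2$. Consequently
\[
0\le\E[\rho\,P\rho]=1+\sum_{j\ge1}\Big(1-\frac{2j}d\Big)W_j\le1+\frac W{d^2}-\frac{2k-d-2i}d\Big(1-\frac1{d^2}\Big)W .
\]
Since $2k-d\ge2\log^2d$, this gives $W\le(1+o(1))d/(2k-d)$, which is the second claim. The first follows from \eqref{eq:low}. \qed

\subsection{Proof of Theorem~\ref{thm:codes}}

Put $\lambda=\ell_k/\ell$, so that $\alpha_{k+i}=\tau^k(\tau^i-\lambda\ttau^i)$. Both remaining theorems use the following lemma.

\begin{lemma}\label{lem:line}
Let $n\in[1/2,\infty]$ and $1<\lambda=O(1)$, and put $p(i)=\tau^i-\lambda\ttau^i+(\lambda-1)(1+i/n)$. If $p(1)\ge1/\poly(d)$, then $p(i)\ge1/\poly(d)$ for all $i\ge1$. If $p(-1)\ge1/\poly(d)$, then $p(i)\ge\tau^i/\poly(d)$ for all $i\le-1$.
\end{lemma}

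\begin{proof}
Since $\tau<\ttau$, the function $p''$ is first positive and then negative on $\mathbb R$. Also $p'(i)\to(\lambda-1)/n\ge0$ as $i\to\infty$. So $p$ first decreases and then increases. As $p(0)=0$, the first hypothesis gives $p(i)\ge p(1)$ for $i\ge1$, and the second gives $p(i)\ge p(-1)$ for $i\le-1$.

For $i<0$ we also have $p(i)/\tau^i\ge1-\lambda\theta^{|i|}-2\lambda|i|\tau^{|i|}$. This is at least $1/2$ once $|i|$ exceeds a constant. For the remaining negative $i$, we have $\tau^i\le\poly(d)$.
\end{proof}

Take $n=k-d/2$. Direct substitution gives
\begin{align*}
n\,p(1)&=\big(1+n(1-\tau)\big)\big(L_k/\ell-1\big)\qquad(k<d),\\
n\,p(-1)&=\tau^{-1}\big(1+(n-1)(1-\tau)\big)\big(1-L_{k-1}/\ell\big).
\end{align*}
The endpoints of the window satisfy
\[
x:=\frac{\ell_k}{L_{k-1}}-1=\frac{\theta^{-1}-1}{1-\ttau+\ttau/n}=\Theta(1),\qquad 0\le\frac{\ell_k}{L_k}-1\le\frac{\ttau-\tau}{1-\ttau+1/n}\le\tau x .
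\]
Hence $L_k/L_{k-1}\ge(1+x)/(1+\tau x)\ge1+\Omega(1)$. In the stated window, $1+1/d\le\lambda=O(1)$ and $p(-1)=\Omega(d^{-2})$. If $k<d$, also $p(1)=\Omega(d^{-2})$.

Let $\rho$ be the density of a minimizer. Apply Lemma~\ref{lem:key}(ii) with $M=2k/(2k-d)$ and $\sigma_j=(2j-d)/(2k-d)$. Then $u=-(M-1)P\rho\le0$. By Lemma~\ref{lem:density}, $\|u\|_\infty\le3dZ$, so $\tau^k\|u\|_\infty$ is negligible by Lemma~\ref{lem:scales}(c). Since $\gamma_{k+i}=\tau^kp(i)$, Lemma~\ref{lem:line} gives $\gamma_j\ge b_j/\poly(d)$ for all $j\in I$. Also $\alpha_k\le-\tau^k/d$. Thus \eqref{eq:key} implies
\[
0\ge\frac{\tau^k}{2d}\,\E[\rho|u|]+\frac1{\poly(d)}\sum_{j\in I}b_jW_j .
\]
So $\rho=1+\rho_k$, and $u=\rho-M$ vanishes on the support of $\rho$. That is, $\mu$ is uniform on a tight perfect set of level $k$. All such sets have the same loss by \eqref{eq:ref}, so all of them are minimizers. \qed

\subsection{Proof of Theorem~\ref{thm:half}}

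Use Lemma~\ref{lem:line} with $n=\infty$. Again $1+1/d\le\lambda=O(1)$, and now
\[
p(1)=(1-\tau)(B_k/\ell-1)\quad(k<d),\qquad p(-1)=\tau^{-1}(1-\tau)(1-B_{k-1}/\ell).
\]
Both are $\Omega(1/d)$. Choose $k_0\le k$ with $k-k_0=O(1)$ such that $\alpha_j\ge\tau^j/2$ for all $j<k_0$. Let $M=2$, let $\sigma_j=1$ for $j\ge k_0$, and let $\sigma_j=0$ otherwise. Then $\gamma_j\ge b_j/\poly(d)$ for all $j\ne k$.

Let $\rho$ be the density of a minimizer. Put $J=d-k_0$, so that $2J<k_0$, and define
\[
\phi=\sum_{j\ge k_0}\rho_j,\qquad\omega=\sum_{1\le j<k_0}\rho_j,\qquad\psi=\sum_{1\le j\le2J}\rho_j .
\]
Then $u=\phi-1$. Theorem~\ref{thm:bits}, applied at a level $k-O(1)$, gives $\|u\|_2=O(1)$. By the condition on $\zeta$, the number
\[
\Gamma=\sum_{j\le2J}\binom dj\tau^{k-j}\le\poly(d)\,2^{dH(\min\{2\zeta,1/2\})}(\tanh\beta_0)^{(1-3\zeta)d}
\]
is negligible. The function $\phi$ has at most $\Gamma\tau^{-k}$ Fourier coefficients, so $\|\phi\|_\infty^2\le O(\Gamma\tau^{-k})$. Hence $\tau^k\|u\|_\infty$ is negligible, and Lemma~\ref{lem:key}(ii) applies.

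Set $Q=\E[\rho u^2]+\tau^{-k}\sum_{j\in I}b_jW_j$. Then $\|\omega\|_2^2\le Q$, and Cauchy--Schwarz gives $\|\psi\|_\infty^2\le\Gamma Q$. Two sets of size at least $d-J$ differ in at most $2J$ elements, so $\phi^2$ has degree at most $2J$. Therefore $\E[\rho\phi^2]=\E\phi^2+\E[\psi(\phi^2-1)]$. Using $\E[\rho\phi]=\E\phi^2$ and $\phi^2-1=u(\rho-\omega)$, we obtain
\[
-\E[\rho u]=1-\E\phi^2=\E[\rho u^2]-\E[\psi u(\rho-\omega)].
\]
The last term has absolute value at most
\[
\|\psi\|_\infty\Big(\sqrt{\E[\rho u^2]}+\|u\|_2\|\omega\|_2\Big)\le\xi Q .
\]
Since $\tau^k/(2d)\le-a\le O(\tau^k)$, inequality \eqref{eq:key} becomes $0\ge\tau^k(1/\poly(d)-\xi)Q$. So $Q=0$. This means that $\rho=1+\rho_k$ and that $\rho=2$ on its support. As before, all balanced perfect sets of level $k$ have the same loss. \qed

\subsection{Proof of Corollary~\ref{cor:down}}

Under Assumption~\ref{ass:data}, a representation agrees on every positive pair if and only if it is cluster-preserving. Every distribution whose masses are multiples of $2^{-d}$ equals $\mu_{g'}$ for some cluster-preserving $g'$.

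In (a) and (c), the minimizers of $F$ have such masses. So \eqref{eq:reduce} shows that $g$ is cluster-preserving and that $\mu_g$ minimizes $F$. The number of clusters at each used vertex is then $1$ in (a) and $2^r$ in (c). In (a), a head can read off the cluster. In (c), label half of the clusters at each used vertex by $+1$ and the rest by $-1$. Every head errs on at least half of the natural images.

In (b), Theorem~\ref{thm:threshold} gives a cluster-preserving $g'$ with $\mathcal L(g')<F(\U)$. Hence $F(\mu_g)\le\mathcal L(g)<F(\U)$. So $\mu_g\ne\U$, and $g$ is not a bijection from clusters to vertices. \qed

\end{document}
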